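# Large Risk Aversion in Incomplete Markets: The Ratchet Limit and When It Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal consumption and investment as risk aversion tends to infinity, for general utility functions on the half-line that are bounded above. The agent faces a random price level and a liability, both superhedgeable but not necessarily replicable; if there is a liability, the terminal price level is bounded away from zero. In arbitrage-free semimartingale models, consumption is asymptotically nondecreasing and equal to the highest level that current wealth can guarantee. For continuous asset prices, exactly one plan has these two properties, the ratchet plan. If moreover prices are never constant on an interval, the optimal wealth converges for all such utilities and all state-dependent weights if and only if the ratchet consumption has no jump that can be foreseen with certainty. The convergence then holds in the semimartingale topology. For exponential hedging of bounded claims with continuous prices and finite entropy, the same condition is sufficient, and we give a Brownian example in which the optimal terminal wealth has no limit point in probability.

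## 1 Introduction

What does an extremely risk averse agent do? If the bank account is riskless and she has no liabilities, she stops trading and spreads her wealth evenly over time. Nutz [21] proved this for power utility, with continuity assumptions for the statement on trading. If interest rates are random but the market is complete, an agent who cares about terminal wealth buys the bond maturing at her horizon (Wachter [25]). Both answers rest on the existence of a plan without risk. This paper treats the case where there is none, because inflation, real interest rates or a liability cannot be hedged.

One expects superhedging to appear in the limit, and this is well understood for prices. But a superhedge releases a surplus whenever the worst case fails to occur. The use of that surplus does not affect the limiting value, and it is exactly what one has to know in order to describe the agent's behavior.

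We work on a finite horizon, with utilities on $(0,\infty)$ that are bounded above. The liability and a unit real annuity must have finite superhedging prices. If there is a liability, the terminal price level must be bounded away from zero. The central object is the *sustainable level*: the highest constant real consumption that current wealth can guarantee until the horizon.

Our first result holds for general semimartingales. Asymptotically, the agent consumes at the sustainable level, and this level never falls. Ratcheting of consumption, usually imposed as a constraint, thus results from risk aversion alone.

The second result is that, for continuous asset prices, exactly one plan behaves in this way. This *ratchet plan* does not depend on the utility functions, and it depends on the probability measure only through its null sets.

The third result, also for continuous prices, decides when the optimal strategies converge to the ratchet plan. They do so, in the semimartingale topology, if the ratchet consumption has no *sure jump*, meaning a jump that is certain just before it occurs. If there is a sure jump and prices move up to that time, convergence fails for power utility with a suitable bounded state-dependent weight. The reason is that shortly before a sure jump, the superhedge insures against scenarios that have become extremely unlikely. An agent with finite risk aversion disregards some of these and hedges the others, and this produces gains of order one in a vanishing time interval.

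Section 2 sets up the problem and Section 3 states the results, with comments on earlier work. Section 4 contains the tools. The proofs for general prices are in Section 5, those for continuous prices in Section 6, and those of nonconvergence in Section 7.

## 2 Preliminaries

Fix $T\in(0,\infty)$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial. Stopping times may exceed $T$; the filtration is constant after $T$. We set $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Random variables converge in probability unless stated otherwise, and "ucp" means uniformly on $[0,T]$ in probability. Stochastic integrals are written $\vartheta\bullet S$. General references are [8, 12].

We use four standard facts about the semimartingale topology. It is invariant under equivalent changes of measure. On continuous local martingales it agrees with the ucp topology. The stochastic integrals of a given semimartingale form a closed set [18]. Finally, Burkholder's inequality (see [19]) gives a universal constant $\kappa$ such that, for nonnegative supermartingales $Z$ and predictable $|h|\le1$,
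$$P\Big[\sup_t|h\bullet Z_t|\ge r\Big]\le\kappa Z_0/r.\tag{2.1}$$

### 2.1 The Optimization Problem

Asset prices, in units of the bank account, form an $\mathbb R^d$-valued semimartingale $S$. The set $\mathscr M$ of equivalent $\sigma$-martingale measures is assumed nonempty. As in [21], $\mu$ is Lebesgue measure if there is intermediate consumption and $\mu=0$ otherwise. Put $\mu^\circ=\mu+\delta_T$ and $\nu=P\otimes\mu^\circ$. Integrals $\int_t^T d\mu^\circ$ always include the atom at $T$.

One unit of the consumption good costs $N_t$, where $N>0$ is optional. This process accounts for both inflation and interest. An $\mathcal F_T$-measurable liability $B\ge0$ is due at $T$, and the initial capital is $x_0$. We assume throughout that
$$\sup_{Q\in\mathscr M}E^Q\Big[\int_0^TN\,d\mu^\circ\Big]<\infty,\qquad \sup_{Q\in\mathscr M}E^Q[B]<x_0,\qquad B=0\ \text{ or }\ \operatorname{ess\,inf}N_T>0.\tag{2.2}$$

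A *plan* $(\vartheta,c)$ consists of an $S$-integrable process $\vartheta$ and an optional process $c>0$ whose wealth satisfies
$$X:=x_0+\vartheta\bullet S-\int_0^\cdot Nc\,d\mu\ \ge0,\qquad X_T=B+N_Tc_T.$$
By [1], $\vartheta\bullet S$ is a supermartingale under each $Q\in\mathscr M$. Hence
$$X_t\ge E^Q\Big[B+\int_t^TNc\,d\mu^\circ\Big|\mathcal F_t\Big].\tag{2.3}$$

A *weight* is a $\nu$-integrable optional process $D>0$. Agent $n$ maximizes $\int D\,U_n(c)\,d\nu$, where $U_n:(0,\infty)\to(-\infty,0)$ is nondecreasing. We write $\ell_n=-U_n$ for her loss function. Risk aversion tends to infinity in the sense that
$$\ell_n(y')/\ell_n(y)\to0\qquad\text{for all }0<y<y'.\tag{2.4}$$
This covers $x^p/p$ as $p\to-\infty$ and $-e^{-\alpha x}$ as $\alpha\to\infty$. It also covers smooth utilities with relative risk aversion at least $\gamma_n\to\infty$, normalized by $U_n(\infty)=0$, because then $\ell_n(\lambda y)\le\lambda^{1-\gamma_n}\ell_n(y)$ for $\lambda>1$.

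Concavity is not required, so optimizers need not exist. We call plans $(\vartheta^n,c^n)$ *asymptotically optimal* if
$$\int D\ell_n(c^n)\,d\nu\le\inf_{(\vartheta,c)}\int D\ell_n(c)\,d\nu+\varepsilon_n,\qquad\text{where }\varepsilon_n/\ell_n(y)\to0\text{ for all }y>0.\tag{2.5}$$
Optimal plans qualify. The choice $\varepsilon_n=\ell_n(n)/n$ shows that such sequences always exist.

### 2.2 Superhedging and the Sustainable Level

We recall the optional decomposition theorem [16, 10, 7]. If $F\ge0$ is $\mathcal F_T$-measurable and $\sup_QE^Q[F]<\infty$, there is a càdlàg process $Z$ with $Z_\sigma=\operatorname{ess\,sup}_QE^Q[F|\mathcal F_\sigma]$ for all stopping times $\sigma\le T$. Moreover $Z=Z_0+\vartheta\bullet S-C$ for an $S$-integrable $\vartheta$ and an adapted nondecreasing $C$ with $C_0=0$.

For $Q\in\mathscr M$ and $y\ge0$, take càdlàg versions of
$$A^Q_t=E^Q\Big[\int_t^TN\,d\mu^\circ\Big|\mathcal F_t\Big],\qquad V^Q_t(y)=E^Q[B|\mathcal F_t]+yA^Q_t,$$
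and let $A$ and $V(y)$ be their essential suprema over $Q$. Thus $A$ is the superhedging price of a unit real annuity, and $V(y)$ is the capital needed to guarantee the level $y$. The optional decompositions are
$$dA=\vartheta^A\,dS-N\,d\mu-dC^A,\qquad dV(y)=\vartheta(y)\,dS-yN\,d\mu-dC(y).\tag{2.6}$$

Since $A^Q_t\ge E^Q[N_T|\mathcal F_t]$, the paths of $A^Q$ and $A$ are bounded away from zero. Put $a=A$ if $B=0$ and $a=\operatorname{ess\,inf}N_T$ otherwise. Then
$$a\,(y'-y)\le V(y')-V(y)\le A\,(y'-y),\qquad 0\le y\le y'.\tag{2.7}$$
By extension from rational $y$, we choose versions for which (2.7) holds for all $t,y,y'$ outside one null set.

The *sustainable level* of a plan is the process $\Xi\ge0$ determined by
$$X_t=V_t(\Xi_t).$$
By (2.3) and (2.7) it is well defined, adapted and càdlàg. We have $\Xi_T=c_T$, and $y_0:=\Xi_0>0$ is the same for all plans. Put $\bar\Xi_t=\sup_{s\le t}\Xi_s$. For fixed $Q$, the maximal inequality for the $Q$-supermartingale $X$ shows that
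$$\bar\Xi_T\le\sup_tX_t/A^Q_t\quad\text{is bounded in probability, uniformly over all plans.}\tag{2.8}$$

Suppose that $\Xi_\sigma\ge y>0$ on $\{\sigma\le T\}$. To *lock in* $y$ at $\sigma$ means to follow the plan until $\sigma$, then hold $\vartheta(y)$ and consume at rate $y$, and consume at $T$ whatever remains after paying $B$. By (2.6), this gives a plan whose consumption and sustainable level are at least $y$ on $[\sigma,T]$. Locking in $y_0$ at time $0$ shows that the infimum in (2.5) is finite.

## 3 Main Results

Unless stated otherwise, $D$ is any weight, $(U_n)$ satisfies (2.4), and $(\vartheta^n,c^n)$ is asymptotically optimal, with wealth $X^n$ and sustainable level $\Xi^n$.

### 3.1 General Prices

**Theorem 3.1.** *We have $\bar\Xi^n_\sigma-\Xi^n_\sigma\to0$ for every stopping time $\sigma\le T$, and*
$$\int_0^TN\big(|c^n-\bar\Xi^n|+|\Xi^n-\bar\Xi^n|\big)\,d\mu^\circ\to0.$$
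*In particular, if $B=0$, the propensity to consume $Nc^n/X^n$ converges to $N/A$ in $\nu$-measure.*

This determines the whole limit when a riskless plan exists.

**Corollary 3.2.** *Suppose that $V_0^Q(y_0)=x_0$ for some $Q\in\mathscr M$. Then $c^n\to y_0$ in $\nu$-measure, while $\vartheta^n\bullet S\to\vartheta(y_0)\bullet S$ and $X^n\to V(y_0)$ in the semimartingale topology.*

*Literature.* For $N\equiv1$, $B=0$ and intermediate consumption, $N/A=(1+T-t)^{-1}$. This is the limit found in [21, Theorem 3.1] for power utility, where it holds almost surely for each $t$. The convergence of wealth is proved there when $S$ and the opportunity processes are continuous. Corollary 3.2 removes both conditions and allows general utilities. It also applies to complete markets, the setting of [25]. The rescaled strategies studied in [21, 26] are not considered here.

### 3.2 The Ratchet Plan

A plan is a *ratchet* if its sustainable level $\Xi$ is nondecreasing and $c=\Xi$.

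**Theorem 3.3.** *If $S$ is continuous, a ratchet $(\vartheta^*,c^*)$ exists. Its consumption $c^*$, gains $\vartheta^*\bullet S$ and wealth $X^*$ are unique.*

The filtration is arbitrary, so $c^*$ may jump. In general the hedge depends on the level already reached, and no regularity of $y\mapsto\vartheta(y)$ is assumed.

**Remark 3.4.** In two cases, (2.6) and integration by parts give the ratchet explicitly:
$$B=0:\quad \vartheta^*=c^*_-\vartheta^A,\quad A\,dc^*=c^*_-\,dC^A;\qquad\qquad N\equiv1:\quad\vartheta^*=\vartheta(0),\quad dc^*_t=\frac{dC_t(0)}{\mu^\circ[t,T]}.$$
In both, the surplus of the superhedge is converted at once into additional annuities.

For an example with $B=0$, let $\mathbb F$ be generated by independent Brownian motions $W,W^\perp$, and let $S$ be a Black–Scholes price driven by $W$. Let $N=\exp(-\int_0^\cdot r_s\,ds)$ with real rate $r=f(W^\perp)$, where $f$ is bounded and increasing with infimum $\underline r$. Martingale measures can give $W^\perp$ any constant drift, so $A_t=N_t\int_t^Te^{-\underline r(s-t)}\mu^\circ(ds)$. Hence $\vartheta^*=0$ and $c^*_t=y_0\exp\int_0^t(r_s-\underline r)\,ds$.

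*Literature.* Nondecreasing consumption is a constraint in Dybvig [9] and, for incomplete markets, in Tanana [24]. The closest relatives of the ratchet plan are the balanced superhedging strategies of Grandits and Summer [11] and Cheridito and Summer [4], which describe large risk aversion in discrete models without consumption. A one-period example in [4] shows that optimal strategies need not converge when prices jump.

### 3.3 Convergence of the Strategies

A *sure jump* of a nondecreasing process $K$ is a predictable time $\tau$ with values in $(0,T]\cup\{\infty\}$ such that $P[\tau\le T]>0$ and, for some constant $\varepsilon>0$,
$$\Delta K_\tau\ge\varepsilon\quad\text{on }\{\tau\le T\}.$$
Jumps at totally inaccessible times are not sure. Neither is a jump at a scheduled announcement that fails to occur with positive conditional probability.

**Theorem 3.5.** *Let $S$ be continuous.*

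*(i) Let $\sigma\le T$ be a stopping time, and suppose that $c^*$ has no sure jump $\tau$ with $\tau\le\sigma$ on $\{\tau\le T\}$. Then, after stopping at $\sigma$, we have $\vartheta^n\bullet S\to\vartheta^*\bullet S$ and $X^n\to X^*$ in the semimartingale topology. Moreover,*
$$\sup_{t\le\sigma}|\Xi^n_t-c^*_t|+\int_{[0,\sigma]}N|c^n-c^*|\,d\mu^\circ\to0.$$

*(ii) Suppose that $c^*$ has a sure jump $\tau$ such that, on $\{\tau\le T\}$, $S$ is not constant on any interval $(t,\tau)$ with $t<\tau$. Then there are a weight $D\le1$ and exponents $p_m\to-\infty$ with the following properties. The optimal consumptions for $x^{p_m}/p_m$ do not converge to $c^*$ in $\nu$-measure, and no subsequence of the optimal wealth processes has a ucp limit.*

We do not claim that the weight in (ii) is bounded away from zero. If $\mu=0$, it amounts to replacing $P$ by one equivalent measure with bounded density. The two parts combine to a characterization.

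**Corollary 3.6.** *Let $S$ be continuous and almost surely not constant on any interval. The following are equivalent.*

*(a) The ratchet consumption $c^*$ has no sure jump.*

*(b) For all weights, all utilities satisfying (2.4) and all asymptotically optimal plans, $X^n\to X^*$ in the semimartingale topology.*

*(c) For every weight $D\le1$, the optimal wealth for $x^p/p$ has a ucp limit as $p\to-\infty$.*

In a Brownian filtration all stopping times are predictable, and (a) says that $c^*$ is continuous on $[0,T]$.

Our last theorem concerns exponential hedging without a floor on wealth. Let $\mathscr M^{ent}$ be the set of $Q\in\mathscr M$ with finite relative entropy $H(Q|P)$. Let $\Theta$ consist of the strategies whose gains are supermartingales under all $Q\in\mathscr M^{ent}$. If $S$ is continuous, $B$ is bounded and $\mathscr M^{ent}\neq\emptyset$, then $E[e^{\alpha(B-\vartheta\bullet S_T)}]$ has a minimizer $\vartheta^\alpha\in\Theta$ for each $\alpha>0$ [5, 14].

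**Theorem 3.7.** *(i) In this setting, suppose that the surplus $C(0)$ of the superhedge of $B$ has no sure jump. Then $\vartheta^\alpha\bullet S\to\vartheta(0)\bullet S$ in the semimartingale topology as $\alpha\to\infty$.*

*(ii) Let $\mathbb F$ be generated by independent Brownian motions $W,W^\perp$, and let $S=W$. There is a claim $B$ with values in $\{0,1\}$ and $\vartheta(0)=0$ such that $|\vartheta^\alpha\bullet S|\le1$,*
$$\liminf_{\alpha\to\infty}E\int_0^T|\vartheta^\alpha_t|^2\,dt>0,$$
*and $\vartheta^\alpha\bullet S_T$ does not converge in probability along any sequence $\alpha\to\infty$.*

*Literature.* Convergence of indifference prices to the superhedging price is shown in [23, 5] for exponential utility, and by Carassus and Rásonyi [3] for general utilities. Mania and Schweizer [17] also treat the exponential hedging strategies, in a continuous filtration and in a weaker topology than ours. The recent Brownian mean-field version of Becherer, Hesse and Tangpi [2, Theorem 2.10] gives weak convergence of the gains, and convergence of the strategies in $L^r(P\otimes dt)$ for $r<2$. Theorem 3.7(ii) shows that, already for a single agent, the first cannot be improved to convergence in probability, nor the second to $r=2$. The restriction $r<2$, and its removal when the limit is continuous, are familiar for Brownian backward equations from Peng's monotonic limit theorem [22].

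## 4 Tools and Ideas for the Proofs

General utilities have no scaling property, so the opportunity process and the backward equation used in [21] are not available. We use optimality only through two comparisons. Locking in the current level shows that the agent does not let it fall. Exchanging excess consumption for annuities shows that she does not consume above it. The three lemmas below turn this information into convergence. The first reduces the essential suprema to countably many measures, at all times simultaneously.

**Lemma 4.1.** *There are $Q_1,Q_2,\ldots\in\mathscr M$ such that $V^k:=\max_{j\le k}V^{Q_j}$ satisfies, almost surely,*
$$g^{k,r}_t:=\sup_{y\le r}\big(V_t(y)-V^k_t(y)\big)\downarrow0\qquad\text{for all }t\le T\text{ and }r>0.$$

*Proof.* Fix $y\ge0$ and $\delta>0$. Call a stopping time $\sigma\le T$ covered if some countable $\mathscr Q\subset\mathscr M$ satisfies $\sup_{Q\in\mathscr Q}V^Q(y)\ge V(y)-\delta$ on $[0,\sigma)$. The time $0$ is covered, and so is any countable supremum of covered times. Hence there is an almost surely largest covered time $\sigma^*$.

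Choose countably many $Q$ that attain the essential supremum defining $V_{\sigma^*}(y)$. For each of them, the time
$$\inf\{t\ge\sigma^*:V^Q_t(y)<V_t(y)-\delta\}\wedge T$$
is covered. By right-continuity, almost surely on $\{\sigma^*<T\}$ one of these times exceeds $\sigma^*$. Thus $\sigma^*=T$. At $T$, all $V^Q(y)$ equal $V(y)$.

Collecting the measures for all rational $y$ and $\delta$ gives pointwise convergence for rational $y$. It is locally uniform in $y$ because all the functions have Lipschitz constant $A_t$. ∎

The second lemma is a variant of an argument of Kardaras [15].

**Lemma 4.2.** *Let $(\vartheta,c)$ be a plan with $E^Q[\vartheta\bullet S_T]=0$ for some $Q\in\mathscr M$. Let $(\vartheta^n,c^n)$ be any plans with $(c-c^n)^+\to0$ in $\nu$-measure. Then $c^n\to c$ in $\nu$-measure, and the gains and wealth processes converge in the semimartingale topology.*

*Proof.* Put $F_n=\int_0^TN(c-c^n)^+d\mu^\circ$. By dominated convergence, $E^Q[F_n]\to0$. Since $\vartheta\bullet S$ is a $Q$-martingale, $(\vartheta^n-\vartheta)\bullet S$ is a $Q$-supermartingale, with terminal value $\int_0^TN(c^n-c)\,d\mu^\circ$. Therefore
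$$E^Q\int_0^TN|c^n-c|\,d\mu^\circ\le2E^Q[F_n]\to0.$$
Let $Z^n_t=E^Q[F_n|\mathcal F_t]$. Both $Z^n$ and $Z^n+(\vartheta^n-\vartheta)\bullet S$ are nonnegative $Q$-supermartingales with initial value $E^Q[F_n]$. Now apply (2.1). ∎

The third lemma gives existence, uniqueness and convergence for the ratchet. Roughly, a continuous local martingale must vanish if a process of finite variation reveals its sign and bounds its size. Otherwise a position of logarithmic size would yield unbounded gains with bounded losses. The idea is akin to Nakao's use of bounded variation to prove pathwise uniqueness [20].

**Lemma 4.3.** *Let $S$ be continuous. Consider any two sequences of plans, with wealth $X^n,\tilde X^n$ and consumption $c^n,\tilde c^n$. Let $K^n,\tilde K^n\ge0$ be adapted, càdlàg and nondecreasing, with $(K^n_T+\tilde K^n_T)_n$ bounded in probability. Put $Y^n=X^n-\tilde X^n$ and $H^n=K^n-\tilde K^n$. Suppose that*
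$$e_n:=\int_0^TN|c^n-\tilde c^n-H^n|\,d\mu\to0\tag{4.1}$$
*and that, for a stopping time $\sigma\le T$ and random variables $\delta_n\to0$,*
$$-A\,(H^n)^--\delta_n\le Y^n\le A\,(H^n)^++\delta_n\qquad\text{on }[0,\sigma].\tag{4.2}$$
*Then $\sup_{t\le\sigma}|Y^n_t|\to0$.*

*Proof.* Fix $Q\in\mathscr M$, $r\ge1$ and $\varepsilon>0$. Define
$$\varphi(h)=\operatorname{sign}(h)\log(1+|h|/\varepsilon),\qquad\text{so that}\quad\varphi'(h)=\frac1{\varepsilon+|h|}.$$
Let $\Omega_n$ be the event on which $\sup_tA_t\le r$, $K^n_T+\tilde K^n_T\le r$, $\delta_n\le r\varepsilon$ and $\varphi(r)e_n\le1$. We drop the index $n$ from the processes.

Let $M$ be the integral of $\varphi(H_-)$ with respect to the difference of the two gains processes. It is a continuous $Q$-local martingale. Since $Y$ is continuous and $Y_0=0$, integration by parts gives
$$M_t=\varphi(H_t)Y_t-\int_0^tY\,d\varphi(H)+\int_0^t\varphi(H)N(c-\tilde c)\,d\mu.\tag{4.3}$$

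We estimate the right side on $\Omega_n$ for $t\le\sigma$. There,
$$-r(H^-+\varepsilon)\le Y\le r(H^++\varepsilon).\tag{4.4}$$
By continuity of $Y$, the same holds with the left limit $H_-$ in place of $H$. Hence $|Y_t|\varphi'(u)\le r$ for every $u$ between $H_{t-}$ and $H_t$. The total variation of $H$ is at most $r$, so the first integral in (4.3) is at most $r^2$ in absolute value. The second integral is at least $-\varphi(r)e_n\ge-1$, because $\varphi(H)H\ge0$. Finally, (4.4) gives $\varphi(H)Y\ge-r\varepsilon|\varphi(H)|\ge-r|H|\ge-r^2$. Altogether,
$$M\ge\varphi(H)Y-2r^2\ge-3r^2\qquad\text{on }[0,\sigma].$$

Let $\eta>0$, and take $\varepsilon$ so small that $\lambda:=\eta\log(\eta/(r\varepsilon))-2r^2>0$. If $|Y_t|\ge\eta$, then (4.4) shows that $H_t$ has the sign of $Y_t$ and that $|H_t|+\varepsilon\ge\eta/r$. Thus $M_t\ge\lambda$. The probability that $M$ reaches $\lambda$ without having been below $-3r^2$ is at most $3r^2/(3r^2+\lambda)$. Consequently,
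$$\limsup_nQ\Big[\sup_{t\le\sigma}|Y^n_t|\ge\eta\Big]\le Q\Big[\sup_tA_t>r\Big]+\sup_nQ\big[K^n_T+\tilde K^n_T>r\big]+\frac{3r^2}{3r^2+\lambda}.$$
Let $\varepsilon\to0$, so that $\lambda\to\infty$, and then let $r\to\infty$. ∎

## 5 The Limit for General Prices

We first pass from consumption to wealth.

**Lemma 5.1.** *Let $z>0$, and let $\sigma_n$ be stopping times with $\nu\{t\ge\sigma_n,\ c^n_t<z\}\to0$. Then, for each $Q\in\mathscr M$,*
$$\sup_{\sigma_n\le t\le T}\big(V^Q_t(z)-X^n_t\big)^+\to0.$$

*Proof.* Put $F_n=\int_{[\sigma_n,T]}N(z-c^n)^+d\mu^\circ$. Then $E^Q[F_n]\to0$ by dominated convergence. By (2.3) and right-continuity, $V^Q_t(z)-X^n_t\le E^Q[F_n|\mathcal F_t]$ on $[\sigma_n,T]$. Doob's inequality completes the proof. ∎

**Proposition 5.2.** *For $0<z<y$, the times $\sigma_n(y)=\inf\{t\le T:\Xi^n_t\ge y\}$ satisfy the hypothesis of Lemma 5.1. Moreover, for every $k$,*
$$\int_0^TN(\bar\Xi^n-c^n)^+d\mu^\circ\to0\qquad\text{and}\qquad\delta_{n,k}:=\sup_t\big(V^k_t(\bar\Xi^n_t)-X^n_t\big)^+\to0.\tag{5.1}$$

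*Proof.* Compare plan $n$ with the plan that locks in $y$ at $\sigma_n(y)$. By (2.5),
$$\int D\,1_{\{t\ge\sigma_n(y)\}}\ell_n(c^n)\,d\nu\le\ell_n(y)\int D\,d\nu+\varepsilon_n.$$
Divide by $\ell_n(z)$. The first claim follows from (2.4) and $D>0$.

Let $0<h<y_0/2$. If $ih<\bar\Xi^n_t\le(i+1)h$, then $i\ge2$, $t\ge\sigma_n(ih)$ and $\bar\Xi^n_t\le(i-1)h+2h$. By (2.8), outside an event of arbitrarily small probability, only finitely many values of $i$ occur, uniformly in $n$. For these, apply the first claim and Lemma 5.1 with $y=ih$, $z=(i-1)h$ and $Q=Q_1,\dots,Q_k$. Up to terms tending to zero, the two quantities in (5.1) are then bounded by $2h\int_0^TN\,d\mu^\circ$ and $2h\sup_tA_t$. Let $h\to0$. ∎

The second comparison bounds consumption from above.

**Proposition 5.3.** *For $Q\in\mathscr M$ and $0<y<z$,*
$$\int_0^TN(c^n-z)^+1_{\{X^n\le V^Q(y)\}}\,d\mu\to0.$$

*Proof.* Put $s^n=(c^n-z)^+1_{\{X^n\le V^Q(y)\}}$ and $K^n=\int_0^\cdot(Ns^n/A)\,d\mu$. This is the number of annuities bought by saving $s^n$. It suffices to show that $K^n_T\to0$.

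Consider the strategy $\vartheta^n+K^n\vartheta^A$ with consumption $c'=c^n-s^n+K^n$ before $T$. By (2.6), its wealth is $X^n+K^nA+\int_0^\cdot K^n\,dC^A$. It therefore defines a plan, with $c'_T\ge c^n_T+K^n_T$. Since $c'\ge(c^n+K^n)\wedge z$, we have $\ell_n(c')\le\ell_n(c^n+K^n)+\ell_n(z)$. Now (2.5) yields
$$\int D\big(\ell_n(c^n)-\ell_n(c^n+K^n)\big)\,d\nu\le\ell_n(z)\int D\,d\nu+\varepsilon_n.\tag{5.2}$$

Fix $\eta>0$ and $z'\in(y,z)$, and put $\sigma_n=\inf\{t\le T:K^n_t\ge\eta\}$. Applying (2.4) on a grid of mesh $\eta/2$ and using monotonicity, we get
$$\sup_{0<x\le z'}\ell_n(x+\eta)/\ell_n(x)\to0.$$
For large $n$, the nonnegative integrand in (5.2) is therefore at least $D\ell_n(z')/2$ on $\{t\ge\sigma_n,\ c^n<z'\}$. By (2.4), the $\nu$-measure of this set tends to zero.

Lemma 5.1 now applies with $z'$. As $V^Q(z')-V^Q(y)\ge(z'-y)\inf_tA^Q_t>0$, the probability that $X^n>V^Q(y)$ throughout $[\sigma_n,T]$ tends to one. On that event, $K^n$ is constant after $\sigma_n$, so $K^n_T\le\eta$. ∎

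*Proof of Theorem 3.1.* By (2.8) we may argue on the events $\{\sup_tX^n_t/A^{Q_1}_t\le r\}$ for fixed $r$. There, (2.7) gives
$$a\,(\bar\Xi^n-\Xi^n)\le V(\bar\Xi^n)-X^n\le g^{k,r}+\delta_{n,k}.\tag{5.3}$$
Let $n\to\infty$ and then $k\to\infty$. This proves the claim at stopping times. Since $g^{k,r}\le V(r)$, pathwise dominated convergence also gives $\int_0^TN(\bar\Xi^n-\Xi^n)\,d\mu^\circ\to0$.

In view of (5.1) and $c^n_T=\Xi^n_T$, it remains to show that $\int_0^TN(c^n-\Xi^n)^+d\mu\to0$. Define $\Xi^{n,k}$ by $V^k(\Xi^{n,k})=X^n$. Then $\Xi^n\le\Xi^{n,k}\le r$ and $a(\Xi^{n,k}-\Xi^n)\le g^{k,r}$. If $(i-1)h\le\Xi^{n,k}_t<ih$, then $X^n_t\le V^{Q_j}_t(ih)$ for some $j\le k$. Hence
$$(c^n-\Xi^n)^+\le\frac{g^{k,r}}a+2h+\sum_{1\le i\le1+r/h}\ \sum_{j\le k}\big(c^n-(i+1)h\big)^+1_{\{X^n\le V^{Q_j}(ih)\}}.$$
Integrate against $N\,d\mu$ and apply Proposition 5.3. Then let $h\to0$ and $k\to\infty$.

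If $B=0$, then $X^n=\Xi^nA$, and the last assertion follows because $\bar\Xi^n\ge y_0$. ∎

*Proof of Corollary 3.2.* Lock in $y_0$ at time $0$. By the hypothesis and (2.3), this plan has $c\equiv y_0$, wealth $V(y_0)$, and terminal gains with $Q$-mean zero. By (5.1), $(y_0-c^n)^+\to0$ in $\nu$-measure. Lemma 4.2 applies. ∎

When $V$ is affine in $y$, a weaker form of convergence holds for the strategies even in the presence of sure jumps. Let $S^c$ be the continuous martingale part of $S$, and write $d\langle S^c\rangle=\Sigma\,d\Gamma$ with $\Gamma=\operatorname{tr}\langle S^c\rangle$.

**Proposition 5.4.** *Suppose that $V(y)=V(0)+yA$ for all $y$, as is the case if $B=0$ or $N\equiv1$. Then $\psi^n:=\vartheta^n-\vartheta(0)-\Xi^n_-\vartheta^A$ satisfies*
$$\int_0^T1\wedge\big((\psi^n)^\top\Sigma\psi^n\big)\,d\Gamma\to0.$$

*Proof.* Put $R^n=\bar\Xi^n-\Xi^n\ge0$. From $X^n=V(0)+\Xi^nA$ we get $d\langle(R^n)^c\rangle=A^{-2}(\psi^n)^\top\Sigma\psi^n\,d\Gamma$. By (2.1), $(X^n)$ is bounded in the semimartingale topology. Multiplication by $1/A$ is a continuous linear map, so $(\Xi^n)$ is bounded too, and by (2.8) so is $(R^n)$.

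Apply Itô's formula to the convex function $f(x)=\delta^2(e^{-x/\delta}-1+x/\delta)$, which satisfies $0\le f'\le\delta$ on $[0,\infty)$. This gives
$$\int_0^T1_{\{R^n\le\delta\}}\,d\langle(R^n)^c\rangle\le2e\big(\delta R^n_T+|f'(R^n_-)\bullet R^n_T|\big).$$
The right side is $\delta$ times a family that is bounded in probability, uniformly in $n$ and $\delta$. By (5.3), $\int_0^T1_{\{R^n>\delta\}}\,d\Gamma\to0$ for each $\delta>0$. Let $n\to\infty$ and then $\delta\to0$. ∎

## 6 The Limit for Continuous Prices

From now on, $S$ is continuous.

### 6.1 Existence and Uniqueness of the Ratchet

*Proof of Theorem 3.3.* Two ratchets have wealth $V(c)$ and $V(\tilde c)$. By (2.7), Lemma 4.3 applies to the constant sequences with $K=c$, $\tilde K=\tilde c$, $\delta_n=0$ and $\sigma=T$. The wealth processes therefore agree, and so do the levels and the gains.

For existence, fix $h>0$. Lock in $y_0$ at $\sigma_0=0$. Recursively, let $\sigma_i$ be the first time at which the sustainable level of the current plan is at least $y_0+ih$, and lock in $y_0+ih$ at $\sigma_i$. These times are nondecreasing, and $P[\sigma_i\le T]\to0$ by (2.8). The construction thus terminates almost surely and defines a plan $(\vartheta^h,c^h)$. With $K^h=y_0+ih$ on $[\sigma_i,\sigma_{i+1})$, we have
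$$c^h=K^h\ \text{ on }[0,T),\qquad K^h\le\Xi^h\le K^h+h\ \text{ on }[0,T].$$

For any sequences $h_n,\tilde h_n\to0$, Lemma 4.3 applies with $e_n=0$ and $\delta_n=(h_n+\tilde h_n)\sup_tA_t$. So $(X^h)$ is ucp Cauchy as $h\to0$. By (2.7), $\Xi^h$ and $K^h$ converge ucp to a nondecreasing càdlàg process $c^*\ge y_0$. The gains $X^h-x_0+\int_0^\cdot NK^h\,d\mu$ converge ucp as well. They are continuous local martingales under any $Q\in\mathscr M$, so they converge in the semimartingale topology, and their limit has the form $\vartheta^*\bullet S$. The pair $(\vartheta^*,c^*)$ is a plan with wealth $V(c^*)$, hence a ratchet. ∎

### 6.2 Convergence in the Absence of Sure Jumps

The hypothesis on jumps enters only through the next lemma. Note that adding countably many measures to $(Q_j)$ affects none of the preceding results.

**Lemma 6.1.** *Under the hypothesis of Theorem 3.5(i), the sequence $(Q_j)$ can be enlarged so that $G^k:=X^*-V^k(c^*)$ tends to zero uniformly on $[0,\sigma]$, almost surely.*

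*Proof.* The càdlàg processes $G^k$ decrease to zero at every $t$. By Dini's lemma for càdlàg functions, it suffices to arrange that their left limits do so on $(0,\sigma]$.

The set $\{0<t\le\sigma:\lim_kG^k_{t-}>0\}$ is predictable and lies in the union of the jump sets of the $G^k$. It is therefore a countable union of graphs of predictable times [12, I.2.23]. Let $\tau$ be one of these times. On $\{\tau\le T\}$, define the $\mathcal F_{\tau-}$-measurable variables
$$\gamma=c^*_{\tau-},\qquad b=\operatorname*{ess\,sup}_{Q\in\mathscr M}V^Q_{\tau-}(\gamma)\le X^*_\tau.$$
We shall show that $b=X^*_\tau$. It then suffices to add, for each such $\tau$, countably many measures that attain $b$.

We first claim that $V_\tau(\gamma)\le b$. Otherwise there are $Q\in\mathscr M$ and $\eta>0$ such that
$$\Lambda=\{\tau\le T,\ V^Q_\tau(\gamma)>b+\eta\}$$
has positive probability. Put $q=Q[\Lambda|\mathcal F_{\tau-}]$. For $\delta>0$, define $Q'$ by
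$$\frac{dQ'}{dQ}=\zeta:=\frac{\delta+1_\Lambda}{\delta+q}.$$
Its density process is $1+(\zeta-1)1_{[\tau,\infty)}$. This has zero covariation with the continuous process $S$, so $Q'\in\mathscr M$. As $\zeta$ is $\mathcal F_\tau$-measurable, $V^{Q'}_\tau=V^Q_\tau$. The predictable stopping theorem gives
$$b\ge V^{Q'}_{\tau-}(\gamma)=E^{Q'}\big[V^Q_\tau(\gamma)\big|\mathcal F_{\tau-}\big]\ge(b+\eta)\frac{(1+\delta)q}{\delta+q}.$$
Letting $\delta\to0$ yields a contradiction on $\{q>0\}$. This proves the claim.

By (2.6), $A$ has no upward jumps. The claim and (2.7) therefore give
$$X^*_\tau-b\le V_\tau(c^*_\tau)-V_\tau(\gamma)\le A_{\tau-}\,\Delta c^*_\tau.$$
The event $\{\tau\le T,\ X^*_\tau-b\ge\varepsilon A_{\tau-}\}$ belongs to $\mathcal F_{\tau-}$. If it had positive probability for some $\varepsilon>0$, the restriction of $\tau$ to it would be a sure jump occurring by time $\sigma$. Hence $b=X^*_\tau$. ∎

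*Proof of Theorem 3.5(i).* We apply Lemma 4.3 to plan $n$ and the ratchet, with $K^n=\bar\Xi^n$ and $\tilde K^n=c^*$. Condition (4.1) holds by Theorem 3.1. With $H^n=\bar\Xi^n-c^*$, we have
$$X^n\le V(\bar\Xi^n)\le X^*+A\,(H^n)^+$$
and, for every $k$,
$$X^n\ge V^k(\bar\Xi^n)-\delta_{n,k}\ge X^*-A\,(H^n)^--G^k-\delta_{n,k}.$$
Thus (4.2) holds with $\delta_n=\inf_k(\sup_{t\le\sigma}G^k_t+\delta_{n,k})$. This tends to zero by Lemma 6.1 and (5.1).

We conclude that $X^n\to X^*$ uniformly on $[0,\sigma]$. By (2.7), $\Xi^n$ and $\bar\Xi^n$ converge to $c^*$ uniformly on $[0,\sigma]$. Theorem 3.1 then gives $\int_{[0,\sigma]}N|c^n-c^*|\,d\mu^\circ\to0$. Hence the stopped gains converge ucp. Being continuous $Q$-local martingales, they converge in the semimartingale topology, and the same follows for the wealth. ∎

*Proof of Theorem 3.7(i).* Take $\mu=0$, $N\equiv1$ and $x_0=V_0(0)+1$. Then $y_0=1$, $\vartheta^*=\vartheta(0)$ and $c^*=1+C(0)$. For $\alpha_n\to\infty$, put
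$$X^n=x_0+\vartheta^{\alpha_n}\bullet S,\qquad\Xi^n=X^n-V(0),\qquad c^n=X^n_T-B.$$
These may be negative. However, the preceding proof of uniform convergence, including Lemma 4.3, uses only three facts about them: $X^n$ is a continuous $Q$-local martingale, $(\bar\Xi^n_T)$ is bounded in probability, and $\delta_{n,k}\to0$. We verify the last two.

Locking in $y$ at $\sigma_n(y)$ gives a strategy in $\Theta$, since the subsequent gains are bounded below. By optimality,
$$E\big[e^{\alpha_n(y-c^n)}1_{\{\sigma_n(y)\le T\}}\big]\le1.$$
For $Q\in\mathscr M^{ent}$, the inequality $uv\le u\log u-u+e^v$ with $u=dQ/dP$ now gives
$$E^Q\big[(y-c^n)^+1_{\{\sigma_n(y)\le T\}}\big]\le\frac{H(Q|P)+1}{\alpha_n}\to0.\tag{6.1}$$
For $y=1$ we have $\sigma_n(y)=0$, so $E^Q[(X^n_T)^-]$ is bounded. The maximal inequality for the $Q$-supermartingales $X^n$ shows that $(\bar\Xi^n_T)$ is bounded in probability.

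With (6.1), the proof of Lemma 5.1 and the grid argument in Proposition 5.2 give
$$\sup_t\big(V^Q_t(\bar\Xi^n_t)-X^n_t\big)^+\to0\tag{6.2}$$
for $Q\in\mathscr M^{ent}$. By [13], the elements of $\mathscr M$ with bounded density relative to a fixed $Q_0\in\mathscr M$ are dense in $\mathscr M$ in total variation. Taking $Q_0\in\mathscr M^{ent}$ shows that $\mathscr M^{ent}$ is dense. Since $B$ is bounded, Bayes' formula and Doob's inequality show that $Q\mapsto V^Q(0)$ is continuous from total variation to ucp. As $V^Q(y)=V^Q(0)+y$, (6.2) extends to all $Q\in\mathscr M$, and $\delta_{n,k}\to0$. ∎

## 7 Failure of Convergence at Sure Jumps

### 7.1 Power Utility

We construct the weight in Theorem 3.5(ii) by successive changes on sets of small measure. Each change moves the optimizer away from $c^*$ at a new exponent and hardly affects the earlier ones. Let $d(c,c')=\int1\wedge|c-c'|\,d\nu$.

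**Lemma 7.1.** *For any plans with $d(c^n,c^*)\to0$, the wealth processes converge ucp to $X^*$.*

*Proof.* We use the following theorem of Delbaen and Schachermayer [6], valid for locally bounded $S$. If a terminal gain is maximal among the terminal values of gains processes bounded below, then it has mean zero under some $Q\in\mathscr M$. By Lemma 4.2, it suffices to show that $\vartheta^*\bullet S_T$ is maximal.

Let $\vartheta\bullet S$ be bounded below, with $\vartheta\bullet S_T\ge\vartheta^*\bullet S_T$. Since $c^*$ is nondecreasing, each $Q\in\mathscr M$ gives
$$x_0+\vartheta\bullet S_t\ge E^Q\Big[B+\int_0^TNc^*\,d\mu^\circ\Big|\mathcal F_t\Big]\ge\int_0^tNc^*\,d\mu+V^Q_t(c^*_t).$$
Taking the supremum over the $Q_j$ yields $(\vartheta-\vartheta^*)\bullet S\ge0$. A nonnegative local martingale starting at zero vanishes. ∎

**Lemma 7.2.** *For $p<0$ and any weight $D$, an optimal plan for $x^p/p$ exists, and its consumption $\hat c(p,D)$ is $\nu$-a.e. unique. If weights $D_j\le D$ satisfy $\nu\{D_j\ne D\}\to0$, then $d(\hat c(p,D_j),\hat c(p,D))\to0$.*

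*Proof.* By (2.3) and Komlós' theorem, convex combinations of a minimizing sequence for $\int Dc^p\,d\nu$ converge $\nu$-a.e. to some $c$. By Fatou's lemma, the loss of $c$ is at most the infimum, so $c>0$ a.e. Fatou's lemma also gives $\sup_QE^Q[B+\int_0^TNc\,d\mu^\circ]\le x_0$. The optional decomposition provides a plan that consumes at least $c$, and this plan is optimal. Uniqueness follows from strict convexity.

Write $c=\hat c(p,D)$ and $c_j=\hat c(p,D_j)$. Differentiate the loss of $(1-\varepsilon)c+\varepsilon c_j$ at $\varepsilon=0$, using monotone convergence. Optimality of $c$ gives $\int Dc^{p-1}c_j\,d\nu\le\int Dc^p\,d\nu$. Optimality of $c_j$ gives $\int D_jc_j^p\,d\nu\le\int D_jc^p\,d\nu$. Hence
$$\int D_j\big(c_j^p-c^p-pc^{p-1}(c_j-c)\big)\,d\nu\le|p|\int(D-D_j)c^p\,d\nu\to0.$$
The expression in parentheses is nonnegative, so it tends to zero in $\nu$-measure. By strict convexity, $c_j\to c$ in $\nu$-measure. ∎

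In the next lemma, we lower the weight of the scenarios in which the jump fails to come. The agent then treats a higher level as sustainable, provided she places a short and highly leveraged bet.

**Lemma 7.3.** *Under the hypothesis of Theorem 3.5(ii), there is $\delta>0$ with the following property. For every weight $D$, every $\eta>0$ and every $p_0<0$, there are $p<p_0$ and a weight $D'\le D$ such that*
$$\nu\{D'\ne D\}\le\eta\qquad\text{and}\qquad d\big(\hat c(p,D'),c^*\big)\ge2\delta.$$

*Proof. Step 1: constants.* Fix $Q\in\mathscr M$. Restricting $\tau$ to a suitable event in $\mathcal F_{\tau-}$, we may assume that $q:=Q[\tau\le T]>0$ and that, on $\{\tau\le T\}$,
$$c^*_{\tau-}\le y_1<y_2\le c^*_\tau,$$
$$a_t\ge1/r,\qquad V_t(y_2)\le r,\qquad\langle S^i\rangle_t<\langle S^i\rangle_\tau\qquad\text{for all }t<\tau.$$
Here $y_1,y_2$ and $r>1\vee y_0$ are constants, and $i$ is a fixed coordinate. Choose $y_1<z<y<y_2$ and put
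$$\lambda=\frac y{y_2},\qquad w=\frac{(1-\lambda)y_0}{2r},\qquad q_1=\frac{wq}{2r},\qquad\delta_0=w\wedge\frac{z-y_1}{2r}.$$
By Lemma 7.1 there is $\delta>0$ such that, for every plan,
$$Q\Big[\sup_t|X_t-X^*_t|\ge\delta_0\Big]\ge q_1/2\quad\Longrightarrow\quad d(c,c^*)\ge2\delta.\tag{7.1}$$
None of these constants depends on $D$, $\eta$ or $p_0$.

*Step 2: the bet.* Let $\sigma<\tau$ be a member of a sequence announcing $\tau$, chosen so late that
$$\nu\{\sigma\le t<\tau\}\le\eta\qquad\text{and}\qquad Q[\sigma<T,\ \tau=\infty]\le q_1/2.$$
Let $\xi=w\,\mathcal E(m1_{(\sigma,T]}\bullet S^i)$. On $\{\tau\le T\}$ we have $\langle S^i\rangle_\tau>\langle S^i\rangle_\sigma$, so $\xi_\tau\to0$ as $m\to\infty$. Fix $m$ with $E^Q[(\xi_\tau\wedge r)1_{\{\tau\le T\}}]\le rq_1/2$.

Let $\rho'$ be the first time at which $\xi$ reaches $r$. Stopped at $\rho'$, the process $\xi$ is a bounded $Q$-martingale. Therefore
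$$2rq_1=wq\le E^Q\big[\xi_{\rho'\wedge\tau\wedge T}1_{\{\sigma<T\}}\big]\le r\,Q[\rho'<\tau\le T]+rq_1.$$
Define $\rho=\inf\{t\in[\sigma,T]:\xi_t\ge V_t(y)\}$. On $\{\rho'<\tau\le T\}$ we have $\rho\le\rho'$. Hence
$$Q[\rho<\tau\le T]\ge q_1.\tag{7.2}$$

*Step 3: a modified price level.* Let $\theta=1\wedge(c^*/y_2)$ on $[\sigma,\rho)$ and $\theta=1$ elsewhere. Then $y_0/y_2\le\theta\le1$, and $\{\theta\ne1\}\subset\{\sigma\le t<\tau\}$. The price level $N'=\theta N$ satisfies (2.2). Denote the corresponding superhedging prices by $V'$.

Since $y\theta\le\lambda c^*$ on $[\sigma,\rho)$, we have on $\{\sigma<T\}$
$$B+y\int_\sigma^TN'\,d\mu^\circ\le B+\lambda\int_\sigma^TNc^*\,d\mu^\circ+1_{\{\rho\le T\}}\Big(B+y\int_\rho^TN\,d\mu^\circ\Big).$$
Take conditional expectations at $\sigma$ under an arbitrary measure in $\mathscr M$. The last term contributes at most $w$, because $V_\rho(y)\le\xi_\rho$ and $\xi$ is a nonnegative supermartingale. With (2.3) we obtain
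$$V'_\sigma(y)\le\lambda X^*_\sigma+(1-\lambda)V_\sigma(0)+w.$$
On $\{\tau\le T\}$, (2.7) gives $X^*_\sigma-V_\sigma(0)\ge y_0/r$. Thus
$$V'_\sigma(y)\le X^*_\sigma-w\qquad\text{on }\{\tau\le T\}.\tag{7.3}$$

*Step 4: conclusion.* Put $D_p=D\theta^{-p}\le D$, so that $D_pc^p=D(c/\theta)^p$. A plan $(\vartheta,c)$ is optimal for $(N,D_p)$ if and only if $(\vartheta,c/\theta)$ is optimal for $(N',D)$. The two plans have the same wealth, which we denote by $X(p)$. The pair $(N',D)$ does not depend on $p$, so Section 5 applies to it as $p\to-\infty$.

Consider the event
$$\Lambda_p=\Big\{\rho<\tau\le T,\ \sup_t|X_t(p)-X^*_t|<\delta_0\Big\}.$$
On $\Lambda_p$, (7.3) shows that the sustainable level for $N'$ has reached $y$ by time $\sigma\le\rho$. Moreover, $N'=N$ on $[\rho,T]$. Proposition 5.2 and Lemma 5.1 therefore give, for every $k$,
$$1_{\Lambda_p}\big(V^k_\rho(z)-X_\rho(p)\big)^+\to0.$$
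By Lemma 4.1, the same holds with $V$ in place of $V^k$. On the other hand, on $\Lambda_p$,
$$X_\rho(p)<V_\rho(y_1)+\delta_0\le V_\rho(z)-\delta_0.$$
Hence $Q[\Lambda_p]\to0$. By (7.2) and (7.1), the weight $D'=D_p$ has the required properties for all sufficiently negative $p$. ∎

*Proof of Theorem 3.5(ii).* Start with $D^0\equiv1$ and $\eta_0=1$. Given $D^{m-1}$ and $\eta_{m-1}$, Lemma 7.3 provides $p_m<-m$ and a weight $D^m\le D^{m-1}$ with
$$\nu\{D^m\ne D^{m-1}\}\le\eta_{m-1}/2,\qquad d\big(\hat c(p_m,D^m),c^*\big)\ge2\delta.$$
By Lemma 7.2, choose $0<\eta_m\le\eta_{m-1}/2$ such that $d(\hat c(p_m,D'),c^*)\ge\delta$ for every weight $D'\le D^m$ with $\nu\{D'\ne D^m\}\le\eta_m$.

The limit $D=\lim_mD^m$ satisfies $\nu\{D\ne D^m\}\le\eta_m$ for all $m$. It is therefore positive $\nu$-a.e., and it is a weight after modification on a null set. We conclude that
$$d\big(\hat c(p_m,D),c^*\big)\ge\delta\qquad\text{for all }m.\tag{7.4}$$

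Suppose that a subsequence of the optimal wealth processes converges ucp. By (2.7), the sustainable levels converge ucp to some process $\Xi$. By Theorem 3.1, $\Xi$ is nondecreasing and $\int_0^TN|\hat c(p_m,D)-\Xi|\,d\mu^\circ\to0$ along the subsequence. The gains then converge ucp, and their limit is a stochastic integral as in Section 6.1. The limiting plan is a ratchet. Theorem 3.3 gives $\Xi=c^*$, which contradicts (7.4). ∎

### 7.2 An Explicit Example

*Proof of Theorem 3.7(ii).* Choose times $0=t_1<s_1<t_2<s_2<\cdots$ increasing to $T$. Let $I_m=\{W_{s_m}>W_{t_m}\}$. Let $J_m$ be an event of probability $\epsilon_m=e^{-m!}$ determined by $W^\perp_{t_{m+1}}-W^\perp_{s_m}$. Define
$$B=1_{\bigcup_m(I_m\cap J_m)},\qquad O_m=\bigcap_{i<m}(I_i\cap J_i)^c.$$
Then $P[B=0]\ge1-\frac12\sum_m\epsilon_m>0$. A martingale measure can make any finite number of future events $J_m$ nearly certain, and infinitely many $I_m$ occur. So $V_t(0)=1$ for $t<T$ and $\vartheta(0)=0$. The surplus has a sure jump at $T$ on $\{B=0\}$.

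*The optimizer.* Fix $\alpha>0$ and consider the recursion
$$e^{\alpha u_m}=\epsilon_me^\alpha+(1-\epsilon_m)e^{\alpha v_{m+1}},\qquad v_m=\frac{u_m+v_{m+1}}2.$$
The solutions with terminal condition $v_M=0$ increase with $M$. Their limit solves the recursion for all $m$ and satisfies
$$0\le v_{m+1}\le v_m\le u_m\le1,\qquad u_m\ge1-\frac{m!}\alpha,\qquad e^{\alpha v_m}\le1+e^\alpha\sum_{i\ge m}\epsilon_i.\tag{7.5}$$
In particular, $v_m\downarrow0$. Put
$$G^\alpha=\sum_m(v_m-v_{m+1})\,1_{O_m}\,(2\cdot1_{I_m}-1).$$
Then $|G^\alpha|\le1$. The summands are orthogonal, and each is a stochastic integral of $W$ over $(t_m,s_m]$. So $E[G^\alpha|\mathcal F_t]$ is a gains process bounded by one. Telescoping gives
$$B-v_1-G^\alpha=\sum_m1_{O_m\cap I_m}\big(1_{J_m}+v_{m+1}1_{J_m^c}-u_m\big).$$

Hence $Z=\exp(\alpha(B-v_1-G^\alpha))$ is an infinite product with uniformly bounded partial products. Its $m$th factor equals one outside $O_m\cap I_m\in\mathcal F_{s_m}$. On that event it is a function of $1_{J_m}$ with mean one. The martingale $E[Z|\mathcal F_t]$ is therefore one plus a stochastic integral of $W^\perp$, and $dQ=Z\,dP$ defines a measure $Q\in\mathscr M^{ent}$ with $E^Q[G^\alpha]=0$. For $\vartheta\in\Theta$, Jensen's inequality yields
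$$E\big[e^{\alpha(B-\vartheta\bullet S_T)}\big]=e^{\alpha v_1}E^Q\big[e^{\alpha(G^\alpha-\vartheta\bullet S_T)}\big]\ge e^{\alpha v_1},$$
with equality if and only if $\vartheta\bullet S_T=G^\alpha$. Since $P\in\mathscr M^{ent}$ and $E[G^\alpha]=0$, the optimal gains process is $\vartheta^\alpha\bullet S_t=E[G^\alpha|\mathcal F_t]$.

*The limit.* Let $\alpha\to\infty$. For fixed $m$, (7.5) gives $u_m\to1$. Iterating the identity $1-v_m=\frac12(1-u_m)+\frac12(1-v_{m+1})$ then gives $v_m\to1$. So every coefficient in the orthogonal series for $G^\alpha$ tends to zero, and $G^\alpha\to0$ weakly in $L^2(P)$.

Now choose $m=m(\alpha)$ with $m!\le\alpha<(m+1)!$. By (7.5), $v_{m+2}\to0$ and $v_{m-1}\ge\frac12(1-1/m)$. The three summands with indices $m-1$, $m$ and $m+1$ give
$$E\int_0^T|\vartheta^\alpha_t|^2\,dt=E\big[(G^\alpha)^2\big]\ge P[B=0]\,\frac{(v_{m-1}-v_{m+2})^2}3\ge\frac{P[B=0]}{12}-o(1).$$
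If $G^\alpha$ converged in probability along some sequence $\alpha\to\infty$, it would converge in $L^2$ to its weak limit zero. The last estimate rules this out. ∎

With $x_0=3$, these strategies are also optimal plans in the sense of Section 2, for $\mu=0$, $N\equiv D\equiv1$ and $U(x)=-e^{-\alpha x}$. Convergence can therefore fail in that framework with a constant weight as well.
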